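\documentclass{amsart}
\usepackage{geometry,amsmath,amssymb,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\avg}[1]{\frac{1}{|#1|}\int_{#1}}

\title[Partial regularity for subquadratic optimal transport]{On partial regularity in every dimension for subquadratic optimal transport governed by linear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

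\begin{document}

\begin{abstract}
We study optimal transport maps whose cost is the minimal $L^p$ energy of a linear control system, with $1<p<2$. Such costs are singular along the uncontrolled motion, where the known partial regularity theory does not apply. We prove that the optimal map between positive continuous densities is a homeomorphism outside closed null sets, locally bi-Lipschitz for H\"older densities, in three cases: for the cost $|x-y|^p$ in every dimension and for every $p\in(1,2)$; for every planar system and every $p\in(1,2)$; and for every system in every dimension when $p$ is close to $2$. The first case answers a question of Goldman and Koch in the whole subquadratic range. We reduce the problem to a Liouville theorem for an anisotropic $p'$-Laplace equation. In the first case that theorem follows from the recent proof of the $C^{p'}$ conjecture. In the other two we derive it from the control structure of the cost.
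\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Optimal transport maps between smooth densities can be discontinuous, unless the supports and the cost satisfy restrictive convexity and curvature conditions \cite{Loe09,Vil09}. What survives in general is partial regularity. De Philippis and Figalli \cite{DPF15} showed that for a twisted and non-degenerate cost of class $C^{2,\kappa}$, the optimal map is a homeomorphism outside closed sets of measure zero.

When $p\neq2$, the cost $|x-y|^p$ that defines the Wasserstein distance $W_p$ violates these hypotheses on the diagonal. Goldman and Koch \cite{GK24} recovered partial regularity on the set where mass is moved, and left the fixed points as an open problem. The fixed points may form a nowhere dense set of positive measure, and one has to exclude that discontinuities accumulate on it. The same difficulty arises for the costs generated by linear control systems, with the graph of the uncontrolled flow in place of the diagonal.

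\subsection*{The control problem and the main results}

Throughout, $d\ge2$, $1<p<2$ and $q:=p/(p-1)>2$. Following Einav, Jiang and M\'esz\'aros \cite{EJM25}, we consider the system
\begin{equation}\label{eq:system}
\gamma'(t)=M(t)\gamma(t)+N(t)\alpha(t),\qquad t\in(0,T),
\end{equation}
with state in $\R^d$ and control in $\R^n$, and the cost
\[
c_p(x,y):=\min\Big\{\int_0^T|\alpha(t)|^p\dd t:\ (\gamma,\alpha)\text{ solves \eqref{eq:system}},\ \gamma(0)=x,\ \gamma(T)=y\Big\}.
\]
The choice $M=0$, $N=I$, $T=1$ gives $c_p(x,y)=|x-y|^p$.

\begin{assumption}\label{asmp}
The matrices $M$ and $N$ are continuous on $[0,T]$, and \eqref{eq:system} is controllable on every subinterval of some interval $J\subset[0,T]$. All intervals have positive length.
\end{assumption}

This holds for autonomous systems under Kalman's condition. It also follows from the rank condition in \cite[Assumption 2.1]{EJM25}, which persists for times near $T$.

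Our main result is the following.

\begin{theorem}\label{thm:main}
Let $1<p<2$ and let Assumption \ref{asmp} hold. Suppose that we are in one of the following cases.
\begin{enumerate}[(a)]
\item $c_p(x,y)=|x-y|^p$; or $n=d$, $N(0)$ is invertible, and the horizon is short enough, depending on $M$, $N$ and $p$.
\item $d=2$.
\item $p>p_0$, where $p_0<2$ depends only on $M$, $N$ and $T$.
\end{enumerate}
Let $\mu,\nu$ be probability measures with positive continuous densities on bounded open sets $\Omega_0,\Omega_1\subset\R^d$, and let $\beta\in(0,1)$. Then there are relatively closed null sets $\Sigma_i\subset\Omega_i$ such that the optimal map $S$ from $\mu$ to $\nu$ is a homeomorphism of $\Omega_0\setminus\Sigma_0$ onto $\Omega_1\setminus\Sigma_1$, with $S$ and $S^{-1}$ locally $\beta$-H\"older. If the densities are locally H\"older, the same holds with $\beta=1$.
\end{theorem}

Case (c) includes the minimal acceleration cost of kinetic theory in any dimension. The theorem also has a consequence for the dynamic problem of \cite{EJM25}. There one minimises $\int_0^T\!\int|u|^p\dd\rho_t\dd t$ over solutions of $\partial_t\rho+\div(\rho(Mx+Nu))=0$ that join $\mu$ to $\nu$.

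\begin{corollary}\label{cor:dynamic}
In the setting of Theorem \ref{thm:main}, suppose that $J=[0,T]$. Then there are a minimiser $(\rho,u)$ of the dynamic problem and an open set $\mathcal O\subset(0,T)\times\R^d$, carrying all the mass of each $\rho_t$, on which $u$ is continuous and locally Lipschitz in space. If the densities are locally H\"older, then $\rho$ has a density that is locally bounded away from zero and infinity on $\mathcal O$.
\end{corollary}

To state the two results behind Theorem \ref{thm:main}, let $\Phi(s,t)$ be the flow of $\gamma'=M\gamma$ from time $s$ to time $t$, and set
\begin{equation}\label{eq:H}
\wt N(t):=\Phi(t,0)N(t),\qquad H(\xi):=\frac1q\int_0^T|\wt N(t)^\top\xi|^q\dd t .
\end{equation}
After a linear change of the variable $y$, the cost is a multiple of $h(y-x)$, where $h$ is the Legendre transform of $H$.

\begin{definition}
A function $H:\R^d\to\R$ is an \emph{admissible Hamiltonian} if it is even, $q$-homogeneous, of class $C^{2,\kappa}_{\rm loc}$ for some $\kappa>0$, and $D^2H>0$ away from the origin. It has the \emph{Liouville property} if every weak solution of
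\begin{equation}\label{eq:lin}
\div\nabla H(\nabla u)=0
\end{equation}
on $\R^d$ with $|\nabla u(x)|\le C(1+|x|)^{p-1}$ is affine.
\end{definition}

The growth condition says that the flux $\nabla H(\nabla u)$ grows at most linearly. For a transport plan $\pi$ with support $\Gamma$, we measure the displacement near a point $z$ by
\[
m(z,r):=\sup\{|y-x|:\ (x,y)\in\Gamma,\ x\in B_r(z)\text{ or }y\in B_r(z)\}.
\]
The first result is an $\eps$-regularity theorem that allows fixed points.

\begin{theorem}\label{thm:eps}
Let $H_0$ be an admissible Hamiltonian with the Liouville property. Let $H$ be $H_0$, or an admissible Hamiltonian sufficiently close to $H_0$ in $C^2(\overline B_1)$, and let $h=H^*$. For $\beta,\kappa\in(0,1)$ there are $\eps_0,C>0$ with the following property.

Let $\pi$ be a compactly supported optimal plan for the cost $h(y-x)$, whose marginals have densities $\rho_0,\rho_1$ in $B_1$. Assume that
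\[
m(0,1)+\|\rho_0-1\|_{L^\infty(B_1)}+\|\rho_1-1\|_{L^\infty(B_1)}\le\eps_0 .
\]
Then $\Gamma\cap(B_{1/2}\times\R^d)$ is the graph of a map $S$ with $[S]_{C^{0,\beta}(B_{1/2})}\le C$. If moreover $[\rho_i]_{C^{0,\kappa}(B_1)}\le1$, then $S$ is $C$-Lipschitz on $B_{1/2}$.
\end{theorem}

The second result supplies the hypothesis.

\begin{theorem}\label{thm:liouville}
Under Assumption \ref{asmp}, the Hamiltonian \eqref{eq:H} has the Liouville property
\begin{enumerate}[(i)]
\item for every $p\in(1,2)$, if $d=2$;
\item for every $p\in(p_0,2)$ in any dimension, where $p_0=p_0(M,N,T)<2$.
\end{enumerate}
\end{theorem}

\begin{remark}
For $H(\xi)=|\xi|^q/q$ we take the Liouville property from the recent preprints \cite{Cp26a,Cp26b}; see Theorem \ref{thm:Cp}. They are used only in case (a) of Theorem \ref{thm:main}. We do not know whether \eqref{eq:H} has the Liouville property for all systems and all $p\in(1,2)$ when $d\ge3$. This is the only missing step in the remaining cases.
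\end{remark}

\subsection*{Earlier work related to these results}

\begin{itemize}
\item The work \cite{EJM25} proves that the static and dynamic problems are equivalent for all $p>1$, and that $c_p^{1/p}$ comes from a norm. Its optimal feedback is a Borel function. Regularity of optimal maps for linear systems has been studied for $p=2$, where the problem reduces to the classical quadratic one \cite{HPR11,CGP17,RS26}.
\item For $|x-y|^p$, Caffarelli, Gonz\'alez and Nguyen \cite{CGN14} obtained regularity on convex domains that are far apart, or for $p$ slightly larger than $2$. Koch \cite{Koc24} extended the harmonic approximation of Goldman and Otto \cite{GO20} to $p$-costs. Goldman, Koch and Trevisan \cite{GKT26} used shifted costs to develop a large-scale regularity theory for $p\ge2$.
\item Goldman and Koch \cite{GK24} list three obstacles at fixed points. The known iteration needs $C^{2,\kappa}$ estimates for \eqref{eq:lin}. It also uses affine changes of variables, which destroy the structure of the cost. Finally, for $p<2$ the potentials are not semiconvex, so Alexandrov's theorem does not give smallness at most fixed points.
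\item The sharp regularity of planar $q$-harmonic functions was found by the hodograph method in \cite{Aro89,IM89}. In all dimensions, the $C^{p'}$ conjecture was proved near the exponent $2$ by Lee and Lee \cite{LL26}, and in general in \cite{Cp26a}. These works concern the Euclidean norm.
\end{itemize}

\subsection*{The new ingredients and the strategy of the proof}

We do not iterate an excess estimate. Around a point that is moved, we blow up at the largest scale at which the displacement is a small fixed fraction of the radius. The limit is a volume preserving optimal plan on all of $\R^d$, and Theorem \ref{thm:rigid} shows that it is a translation. Hence the original plan is close to a \emph{non-zero} translation at the scale of its own displacement. Below that scale the cost is non-degenerate, and \cite{DPF15} applies. This avoids the first two obstacles. For the third, we note that a particle cannot pass close to a fixed point, so the displacement is small near every density point of the fixed set.

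The Liouville theorems use that \eqref{eq:H} is a positive superposition of the functions $|b\cdot\xi|^q$. In the plane, this structure and Pr\'ekopa's theorem give a sharp eigenvalue bound for a Hill equation, which is false for general norms. Near $p=2$, it gives a differential inequality for the nuclear norm of the averaged Hessian of $u$.

\subsection*{Plan of the paper}
In \S\ref{sec:cost} we collect the properties of the cost. Theorem \ref{thm:liouville} is proved in \S\ref{sec:liouville}, and the rigidity of volume preserving plans in \S\ref{sec:rigid}. Theorems \ref{thm:eps} and \ref{thm:main} follow in \S\ref{sec:reg}. Corollary \ref{cor:dynamic} is proved in Appendix \ref{app}.

\section{The cost function and its Hamiltonian}\label{sec:cost}

\begin{lemma}\label{lem:cost}
Let Assumption \ref{asmp} hold, let $H$ be given by \eqref{eq:H}, and let $h=H^*$.
\begin{enumerate}[(i)]
\item We have $c_p(x,y)=p\,h(\Phi(T,0)y-x)$.
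\item There are a compactly supported finite measure $\sigma$ on $\R^d$, independent of $p$, and a constant $\mathfrak c_q>0$ such that
\begin{gather}
H(\xi)=\frac{\mathfr{c}_q}{q}\int|b\cdot\xi|^q\dd\sigma(b),\label{eq:sigma}\\
\sigma\big(\{b:\ (b\cdot\xi)(b\cdot\eta)\ne0\}\big)>0\qquad\text{for all }\xi,\eta\neq0.\label{eq:two}
\end{gather}
\item $H$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
A control $\alpha$ steers $x$ to $y$ exactly when $\int_0^T\wt N\alpha\dd t=\Phi(T,0)y-x$. The function $v\mapsto\min\{\frac1p\|\alpha\|_{L^p}^p:\int_0^T\wt N\alpha\dd t=v\}$ is finite and convex, and its Legendre transform is $H$. This gives (i).

Let $\sigma$ be the image of the product of Lebesgue measure on $[0,T]$ and the uniform measure on $\mathbb S^{n-1}$ under $(t,\omega)\mapsto\wt N(t)\omega$. Rotation invariance gives \eqref{eq:sigma}. For $\xi\neq0$, the set $\{t\in J:\wt N(t)^\top\xi\ne0\}$ is open and dense in $J$. Two such sets meet in a set of positive measure, which gives \eqref{eq:two}. Finally, (iii) follows from \eqref{eq:two} and
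\[
D^2H(\xi)\eta\cdot\eta=\mathfrak c_q(q-1)\int|b\cdot\xi|^{q-2}(b\cdot\eta)^2\dd\sigma(b).\qedhere
\]
\end{proof}

From now on we replace $y$ by $\Phi(T,0)y$ and work with the cost $h(y-x)$. For any admissible $H$, we have $h=\frac1p\|\cdot\|^p$ for a norm $\|\cdot\|$. The function $h$ is $C^1$, and it is $C^{2,\kappa}_{\rm loc}$ away from the origin with $D^2h(v)\simeq|v|^{p-2}I$. Here $\simeq$ means comparability up to positive constants. With $F(\xi):=|\xi|^{(q-2)/2}\xi$, the following inequalities are standard \cite{DE08}:
\begin{equation}\label{eq:bregman}
\begin{gathered}
H(\xi)-H(a)-\nabla H(a)\cdot(\xi-a)\simeq(|a|+|\xi-a|)^{q-2}|\xi-a|^2\simeq|F(\xi)-F(a)|^2,\\
|\nabla H(\xi)-\nabla H(a)|\simeq(|a|+|\xi-a|)^{q-2}|\xi-a|.
\end{gathered}
\end{equation}
Weak solutions $u\in W^{1,q}_{\rm loc}$ of \eqref{eq:lin} satisfy $F(\nabla u)\in W^{1,2}_{\rm loc}$ \cite{DE08}. By \cite[\S5]{Lie91}, they also satisfy
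\begin{equation}\label{eq:C1}
\sup_{B_{R/2}}|\nabla u|^q\le \frac{C}{|B_R|}\int_{B_R}|\nabla u|^q,\qquad
[\nabla u]_{C^{0,\beta_0}(B_{R/2})}\le CR^{-\beta_0}\sup_{B_R}|\nabla u|.
\end{equation}
The constants $C$ and $\beta_0>0$ depend only on $d$, an upper bound for $q$, and the constants in $D^2H(\xi)\simeq|\xi|^{q-2}I$.

We call a locally finite measure on $\R^d\times\R^d$ an \emph{optimal plan} if its support $\Gamma$ is cyclically monotone for $h(y-x)$. For compactly supported measures this is the usual notion. If $(x,y)\in\Gamma$, we say that $x$ and $y$ are \emph{partners}. There are potentials $\varphi,\psi$ such that
\begin{equation}\label{eq:pot}
\psi(y)-\varphi(x)\le h(y-x),\qquad\text{with equality on }\Gamma;
\end{equation}
see \cite{GM96}. Consider an open set where the first marginal has a positive density and the displacement is locally bounded. Every point of it has a partner, since $\Gamma$ is closed, and \eqref{eq:pot} shows that $\varphi$ is locally Lipschitz there. At a point of differentiability the only partner is $x+\nabla H(\nabla\varphi(x))$. The same statements hold with the two variables exchanged. In particular, the optimal plan in Theorem \ref{thm:main} is unique and is induced by a map \cite{GM96}.

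\section{Liouville theorems for the linearised equation}\label{sec:liouville}

\subsection{The Euclidean Hamiltonian}

The next statement is the $C^{p'}$ theorem of \cite{Cp26a}, in the equivalent form given by \cite[Theorem 2.2]{Cp26b}.

\begin{theorem}\label{thm:Cp}
For $d\ge2$ and $q>2$ there are $s>1/(q-1)$ and $C>0$ such that every bounded $q$-harmonic function in $B_1\subset\R^d$ satisfies $[\nabla u]_{C^{0,s}(B_{1/2})}\le C\|u\|_{L^\infty(B_1)}$.
\end{theorem}

If $u$ is entire and $|\nabla u|\le C(1+|x|)^{p-1}$, scaling gives $[\nabla u]_{C^{0,s}(B_{R/2})}\le CR^{p-1-s}$ for $R\geq 1$. This tends to zero as $R\to\infty$, because $p-1=1/(q-1)$. Thus $|A\xi|^q/q$ has the Liouville property for every invertible matrix $A$.

\subsection{Planar systems}

Let $d=2$ and let $H$ be given by \eqref{eq:H}. Parametrise the curve $\{qH=1\}$ by $e(s)$, so that $\det(e,e')=1$. Then
\[
e''=-we,\qquad e(s+\ell)=-e(s),
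\]
for some $\ell>0$ and an $\ell$-periodic H\"older function $w$. Homogeneity, and differentiation of $qH(e)=1$, give
\begin{equation}\label{eq:frame}
\begin{gathered}
\nabla H(e)\cdot e=1,\qquad\nabla H(e)\cdot e'=0,\\
D^2H(e)e\cdot e=q-1,\qquad D^2H(e)e\cdot e'=0,\qquad D^2H(e)e'\cdot e'=w>0 .
\end{gathered}
\end{equation}
Let $0=\lambda_0<\lambda_1\le\lambda_2\le\dots$ be the $\ell$-periodic eigenvalues of
\begin{equation}\label{eq:hill}
f''+\lambda wf=0 .
\end{equation}
This is the even spectrum of the planar Hilbert--Brunn--Minkowski operator. Milman \cite{Mil24} bounded $\lambda_1$ from above for all norms, using quadratic test functions. We need a bound on $\lambda_2$, and here the structure \eqref{eq:sigma} is essential.

\begin{lemma}\label{lem:eig}
We have $\lambda_2<2q$.
\end{lemma}

\begin{proof}
The substitution $g=f'$ shows that $(g'/w)'+\lambda g=0$ has the same periodic eigenvalues as \eqref{eq:hill}, with the same multiplicities. For a symmetric matrix $Q\ne0$, set
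\[
Y:=2Q\nabla H,\qquad W:=Q\nabla H\cdot\nabla H,\qquad g:=W\circ e,\qquad \Box:=\tr(QD^2).
\]
The functions $g$ are $\ell$-periodic and, together with $0$, form a space of dimension three. By the min-max principle it suffices to show that
\begin{equation}\label{eq:rayleigh}
\int_0^{2\ell}\Big(2q\,g^2-\frac{g'^2}{w}\Big)\dd s>0 .
\end{equation}

Since $\nabla W=D^2H\,Y$, the relations \eqref{eq:frame} give $Y(e)=2g\,e+(g'/w)e'$. Hence, at $\xi=re(s)$,
\[
W^2=r^{4q-4}g^2,\qquad D^2H\,Y\cdot Y=r^{3q-4}\Big(4(q-1)g^2+\frac{g'^2}{w}\Big),\qquad \mathrm d\xi=r\dd r\dd s .
\]
Moreover, $\int_0^\infty r^{4q-3}\exp(-r^q/q)\dd r=(3q-2)\int_0^\infty r^{3q-3}\exp(-r^q/q)\dd r$. The left-hand side of \eqref{eq:rayleigh} is therefore a positive multiple of
\begin{align*}
\int_{\R^2}\big(2W^2-D^2H\,Y\cdot Y\big)\exp(-H)
&=2\int_{\R^2}W\,\Box H\,\exp(-H)\\
&=2\int_{\R^2}(\Box H)^2\exp(-H)+2\int_{\R^2}\Box H\;\Box\exp(-H).
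\end{align*}
The first equality is $\int\div(WY\exp(-H))=0$. The second follows from $\Box\exp(-H)=(W-\Box H)\exp(-H)$.

It remains to show that the last integral is positive. For $b\ne0$, let $k_b$ be the density of the image of $\exp(-H)\dd\xi$ under $\xi\mapsto b\cdot\xi$. The image of $\Box\exp(-H)\dd\xi$ has density $(Qb\cdot b)k_b''$. By \eqref{eq:sigma},
\[
\int_{\R^2}\Box H\;\Box\exp(-H)=\mathfrak c_q(q-1)\int_{b\neq0}(Qb\cdot b)^2\Big(\int_\R|t|^{q-2}k_b''(t)\dd t\Big)\dd\sigma(b).
\]
The function $k_b$ is even, and it is log-concave by Pr\'ekopa's theorem. It is thus non-increasing on $(0,\infty)$, and
\[
\int_\R|t|^{q-2}k_b''\dd t=-2(q-2)\int_0^\infty t^{q-3}k_b'\dd t>0 .
\]
The set $\{Qb\cdot b=0\}$ lies in a union of two lines, so by \eqref{eq:two} it does not carry $\sigma$. This proves \eqref{eq:rayleigh}.
\end{proof}

\begin{remark}
On the unit circle of the $\ell^r$ norm, $f=|e_1|^r-|e_2|^r$ solves \eqref{eq:hill} with $\lambda=2r$ and has two zeros in each period. The value $2q$ is therefore reached when $\sigma$ is carried by two lines, and for $r>q$ the bound fails.
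\end{remark}

\begin{proof}[Proof of Theorem \ref{thm:liouville}(i)]
We apply the hodograph method of \cite{Aro89,IM89} at infinity. Suppose that $u$ is a non-affine entire solution with $|\nabla u|\le C(1+|x|)^{p-1}$.

Where $\nabla u\ne0$, the function $u$ is $C^2$ and $\tr(D^2H(\nabla u)D^2u)=0$, so $|D^2u|^2\le-C\det D^2u$. The derivative of $F(\nabla u)$ vanishes a.e.\ on the remaining set. Hence the complex conjugate of $F(\nabla u)$ is quasiregular. By Sto\"ilow's theorem it equals $P\circ\chi$, with $P$ entire and $\chi$ a quasiconformal homeomorphism of the plane. Near infinity, $|\chi(x)|$ lies between two positive powers of $|x|$; see \cite{AIM09} for both facts. It follows that $P$ is a polynomial of some degree $k\ge1$.

For $r_0$ large, $\nabla u$ is then a connected $k$-sheeted covering over $\{re(s):r>r_0\}$. We may regard $x$, and $U:=x\cdot\nabla u(x)-u(x)$, as functions of
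\[
(r,s)\in(r_0,\infty)\times(\R/2k\ell\mathbb Z),\qquad\text{where }\xi=\nabla u(x)=re(s).
\]
Both grow at most polynomially in $r$, and the growth of $\nabla u$ gives
\begin{equation}\label{eq:lower}
|x|\ge c\,r^{q-1}\qquad\text{for large }r .
\end{equation}
Local inverses of $\nabla u$ are in $W^{1,2}$, so $U\in W^{2,2}_{\rm loc}$, with $\nabla_\xi U=x$ and $D^2_\xi U=(D^2u)^{-1}$ a.e. The inverse of a trace-free $2\times2$ matrix is trace-free, so $\tr((D^2H)^{-1}D^2_\xi U)=0$. By \eqref{eq:frame}, this reads
\[
U_{ss}+w\Big(rU_r+\frac{r^2}{q-1}U_{rr}\Big)=0 .
\]
This equation is elliptic with H\"older coefficients, so $U$ is a classical solution. It is also invariant under dilations in $r$.

Expand $U(r,\cdot)$ in the $2k\ell$-periodic eigenfunctions of \eqref{eq:hill}, which are orthogonal in $L^2(w\dd s)$. The coefficient for an eigenvalue $\lambda$ is a combination of the two powers $r^\vartheta$ with
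\[
\vartheta(\vartheta+q-2)=(q-1)\lambda .
\]
One root is non-negative and the other is negative. By polynomial growth, only finitely many non-negative powers occur. The negative powers add up to a function that stays bounded in $L^2(w\dd s)$ as $r\to\infty$. Interior gradient estimates and \eqref{eq:lower} show that the largest power $\vartheta$ that occurs is at least $q$. They also show that
\[
R^{-\vartheta}U(Rr,s)\longrightarrow r^\vartheta f(s)\qquad\text{in }C^1_{\rm loc}\text{ as }R\to\infty,
\]
where $f\neq0$ is a $2k\ell$-periodic solution of \eqref{eq:hill}. Since $\vartheta\ge q$, its eigenvalue satisfies $\lambda\ge2q$.

Let $Z$ be the number of zeros of $f$ in $[0,2k\ell)$. For large $r$, the vector $r^{1-\vartheta}(x\cdot e,\,x\cdot e')$ is uniformly close to $(\vartheta f,f')$. The latter never vanishes and has winding number $-Z/2$. The frame $(e,e')$ turns $k$ times. The curve $s\mapsto x(r,s)$ therefore has winding number $k-Z/2$ about the origin. It is a simple closed curve, so $Z\le2(k+1)\le4k$.

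We now use Sturm's oscillation theorem for periodic problems: the eigenfunctions of index $2i-1$ and $2i$ have exactly $2i$ zeros in a period \cite[Chapter 8, Theorem 3.1]{CL55}. The $\ell$-periodic eigenfunctions for $\lambda_1$ and $\lambda_2$ have $4k$ zeros in $[0,2k\ell)$. Thus $\lambda_2$ is the eigenvalue of index $4k$ of the $2k\ell$-periodic problem. Since $Z\le4k$, we get $2q\le\lambda\le\lambda_2$, which contradicts Lemma \ref{lem:eig}.
\end{proof}

\subsection{Exponents close to two}

As in \cite{LL26,Cp26a}, we follow the quadratic part of a solution across scales, to first order in $q-2$. For a general control system the right way to measure it is the nuclear norm $\|A\|_1:=\tr|A|$.

\begin{proof}[Proof of Theorem \ref{thm:liouville}(ii)]
After a linear change of variables and division by a constant, we may assume $\int b\otimes b\dd\sigma=I$ and $\mathfrak c_q=1$. Let $\eps:=q-2\in(0,1]$. By \eqref{eq:two}, the constants in \eqref{eq:C1} are independent of $\eps$. We have
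\[
\nabla H(\xi)=\xi+\eps E_\eps(\xi),\qquad E_\eps(\xi):=\int b\,(b\cdot\xi)\frac{|b\cdot\xi|^\eps-1}{\eps}\dd\sigma(b).
\]
Here $|E_\eps(\xi)|\le C(1+|\xi|^2)$, and $E_\eps$ converges locally uniformly to $E_0(\xi):=\int b\,(b\cdot\xi)\log|b\cdot\xi|\dd\sigma$ as $\eps\to0$.

\emph{Step 1: a matrix inequality.} Let $G$ be the standard Gaussian density on $\R^d$. For a symmetric matrix $A$, define
\[
\Psi(A)_{ij}:=-\int E_0(Ax)\cdot\nabla\partial_{ij}G\dd x .
\]
In the sense of distributions,
\[
\div E_0(Ax)=\int_{Ab\ne0}(Ab\cdot b)\big(1+\log|Ab\cdot x|\big)\dd\sigma(b).
\]
For a standard normal variable $X$, integration by parts gives $\mathbb E[(X^2-1)\log|X|]=1$. Therefore
\[
\Psi(A)=\int_{Ab\neq0}(Ab\cdot b)\,\frac{Ab\otimes Ab}{|Ab|^2}\dd\sigma(b),
\]
and
\[
\|\Psi(A)\|_1\le\int|Ab\cdot b|\dd\sigma\le\int|A|b\cdot b\dd\sigma=\|A\|_1 .
\]
If $A\ne0$ is trace-free, it has two eigenvectors with eigenvalues of opposite sign. Applying \eqref{eq:two} to them shows that the second inequality is strict. By compactness, there is $\theta<1$, depending only on $\sigma$, such that
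\begin{equation}\label{eq:nuclear}
\|\Psi(A)\|_1\le\theta\|A\|_1\qquad\text{whenever }\tr A=0 .
\end{equation}
Fix $\eta\in(0,1/20]$ with $\theta':=(\theta+\eta)/(1-\eta)<1$.

\emph{Step 2: approximation by quadratic polynomials.} The following holds for all small $\eps$. Let $v$ be an entire solution of \eqref{eq:lin} such that
\[
|\nabla v(0)|\le\eps,\qquad\sup_{B_1}|\nabla v|=1,\qquad\sup_{B_\Lambda}|\nabla v|\le2\Lambda^{3/2}\quad\text{for }\Lambda\ge1 .
\]
Then there is a trace-free symmetric matrix $A_0$ of operator norm one with
\begin{equation}\label{eq:close}
\sup_{B_1}|\nabla v-A_0x|+\Big\|\int v\,D^2G-A_0\Big\|_1+\Big\|\int E_\eps(\nabla v)\cdot\nabla D^2G+\Psi(A_0)\Big\|_1\le\eta .
\end{equation}
Indeed, take a sequence of such solutions with $\eps\to0$. By \eqref{eq:C1}, a subsequence of the gradients converges locally uniformly to the gradient of a harmonic function. The limit vanishes at $0$ and grows at most like $|x|^{3/2}$, so it has the form $A_0x$. The integrals converge by dominated convergence.

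\emph{Step 3: the approximation holds at all large scales.} Suppose that $u$ is a non-affine entire solution with $\omega(R):=\sup_{B_R}|\nabla u|\le C(1+R)^{p-1}$. By \eqref{eq:C1}, $\omega(R)\to\infty$. Set $u_R(x):=u(Rx)/(R\omega(R))$, and choose $R_1$ so that $|\nabla u_R(0)|\le\eps$ for $R\ge R_1$.

Call $R$ \emph{good} if $\omega(\Lambda R)\le2\Lambda^{3/2}\omega(R)$ for all $\Lambda\ge1$. There are arbitrarily large good radii, since $\omega(R)R^{-3/2}\to0$. If $R\ge R_1$ is good, then \eqref{eq:close} applies to $u_R$ and gives
\[
\tfrac45s\,\omega(R)\le\omega(sR)\le\tfrac65s\,\omega(R)\qquad\text{for }s\in[\tfrac14,1].
\]
Let $s\in[\frac14,\frac12]$. If $\Lambda s\le1$, then $\omega(\Lambda sR)\le\frac32\Lambda\,\omega(sR)$. If $\Lambda s\ge1$, then
\[
\omega(\Lambda sR)\le2(\Lambda s)^{3/2}\omega(R)\le\tfrac52s^{1/2}\Lambda^{3/2}\omega(sR)\le2\Lambda^{3/2}\omega(sR).
\]
So $sR$ is good. Every number in $(0,\frac12]$ is a product of numbers in $[\frac14,\frac12]$, and hence every $R\ge R_1$ is good.

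\emph{Step 4: a differential inequality.} Let $G_R:=R^{-d}G(\cdot/R)$ and
\[
A(R):=\int u\,D^2G_R=\frac{\omega(R)}R\int u_R\,D^2G .
\]
Using $R\,\partial_RG_R=R^2\Delta G_R$, and then the equation for $u_R$, we find
\[
RA'(R)=-\frac{\omega(R)}R\int\nabla u_R\cdot\nabla D^2G=\eps\,\frac{\omega(R)}R\int E_\eps(\nabla u_R)\cdot\nabla D^2G .
\]
For $R\ge R_1$, \eqref{eq:nuclear} and \eqref{eq:close} give $A(R)\neq0$ and $\|RA'(R)\|_1\le\eps\theta'\|A(R)\|_1$. Consequently $\|A(R)\|_1\ge cR^{-\eps\theta'}$. On the other hand,
\[
\|A(R)\|_1\le C\omega(R)/R\le CR^{p-2}=CR^{-\eps/(1+\eps)} .
\]
These bounds are incompatible once $\theta'<1/(1+\eps)$.
\end{proof}

\section{Rigidity of volume preserving optimal plans}\label{sec:rigid}

We now transfer the Liouville property from \eqref{eq:lin} to the transport problem. The linearisation is related to that of \cite{Koc24}, and uses shifted Hamiltonians as in \cite{DE08,GKT26}. Because the plans are defined on the whole space, a local duality argument suffices and no boundary construction is needed.

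\begin{theorem}\label{thm:rigid}
Let $H_0$ be an admissible Hamiltonian with the Liouville property. There is $\eps_1>0$ such that the following holds for every admissible $H$ with $\|H-H_0\|_{C^2(\overline B_1)}\le\eps_1$. If both marginals of an optimal plan are Lebesgue measure on $\R^d$, and
\[
m(0,R)\le\eps_1R\qquad\text{for all }R\ge1,
\]
then the plan is induced by a translation.
\end{theorem}

\begin{proof}
Suppose that $H_j$ and $\pi_j$ are counterexamples with $\eps_1=1/j$. Let $h_j=H_j^*$, and let $\varphi_j,\psi_j$ be the potentials. For large $j$, the constants in \eqref{eq:bregman} do not depend on $j$.

\emph{Step 1: choice of scale.} Define
\[
X_j(R):=\min_{a\in\R^d}\avg{B_R}|F(\nabla\varphi_j)-F(a)|^2 .
\]
Since $|\nabla\varphi_j|^q\simeq|y-x|^p$, we have $X_j(R)\le C(R/j)^p$ for $R\ge1$. As $\pi_j$ is not a translation, $\sup_{R\ge1}R^{-p}X_j(R)$ is positive. Choose a radius at which half of this supremum is reached, and dilate it to $1$. The bound on the displacement is preserved, and now
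\[
0<X_j(1)\to0,\qquad X_j(R)\le2R^pX_j(1)\quad\text{for }R\ge1 .
\]
Let $a_j\to0$ be the minimiser for $R=1$. Comparing the averages of $F(\nabla\varphi_j)$ on successive dyadic balls gives
\begin{equation}\label{eq:growth}
\avg{B_R}|F(\nabla\varphi_j)-F(a_j)|^2\le CR^pX_j(1)\qquad\text{for }R\ge1 .
\end{equation}

\emph{Step 2: normalisation.} Define $s_j>0$ by $(|a_j|+s_j)^{q-2}s_j^2=X_j(1)$. Put $\delta_j:=(|a_j|+s_j)^{q-2}s_j$ and $v_j:=\nabla H_j(a_j)$. All three sequences tend to zero. The functions
\[
K_j(\eta):=\frac{H_j(a_j+s_j\eta)-H_j(a_j)-s_jv_j\cdot\eta}{s_j\delta_j},\qquad
L_j(w):=\frac{h_j(v_j+\delta_jw)-h_j(v_j)-\delta_ja_j\cdot w}{s_j\delta_j}
\]
are Legendre transforms of each other. Set
\[
u_j(x):=\frac{\varphi_j(x)-a_j\cdot x}{s_j},\qquad
\bar u_j(y):=\frac{\psi_j(y+v_j)-h_j(v_j)-a_j\cdot y}{s_j},\qquad W_j:=\nabla K_j(\nabla u_j).
\]
We add a common constant to the potentials so that $\int_{B_1}u_j=0$. Then \eqref{eq:pot} becomes
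\begin{equation}\label{eq:dual}
\bar u_j(y)-u_j(x)\le\delta_jL_j\Big(\frac{y-x}{\delta_j}\Big),\qquad\text{with equality at }y=S_j(x):=x+\delta_jW_j(x).
\end{equation}
The map $S_j$ is the optimal map followed by translation by $-v_j$. It preserves Lebesgue measure, and $|S_j(x)-x|\le o(1)(1+|x|)$.

Let $t_j:=s_j/(|a_j|+s_j)$ and $e_j:=a_j/(|a_j|+s_j)$. Along a subsequence, $t_j\to t$ and $e_j\to e$, with $t+|e|=1$. Since $D^2K_j(\eta)=D^2H_j(e_j+t_j\eta)$, the $K_j$ converge in $C^2_{\rm loc}$ to a strictly convex superlinear function $K$ with
\[
D^2K(\eta)=D^2H_0(e+t\eta).
\]
Consequently $L_j\to L:=K^*$ in $C^1_{\rm loc}$. Put $\tau_j:=t_j^{(q-2)/q}$ and $\tau:=\lim\tau_j$. By \eqref{eq:bregman}, $K_j(\eta)\simeq(|e_j|+t_j|\eta|)^{q-2}|\eta|^2$, and
\[
|\eta|^2+|\tau_j\eta|^q\le C(1+K_j(\eta)),\qquad|\nabla K_j(\eta)|\le C\big(|\eta|+\tau_j|\tau_j\eta|^{q-1}\big),\qquad L_j(\nabla K_j)\le CK_j .
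\]
By \eqref{eq:growth},
\begin{equation}\label{eq:energy}
\avg{B_R}K_j(\nabla u_j)\le CR^p\qquad\text{for }R\ge1 .
\end{equation}

It follows that $u_j$ is bounded in $W^{1,2}_{\rm loc}$, $\tau_ju_j$ in $W^{1,q}_{\rm loc}$, and $L_j(W_j)$ in $L^1_{\rm loc}$. Moreover $W_j=W_j'+\tau_jW_j''$, with $W_j'$ bounded in $L^2_{\rm loc}$ and $W_j''$ bounded in $L^p_{\rm loc}$. Along a further subsequence, $W'_j$ and $W''_j$ converge weakly, and
\[
u_j\to u\ \text{ in }L^2_{\rm loc},\qquad\tau_ju_j\to\tau u\ \text{ in }L^q_{\rm loc},\qquad W_j\rightharpoonup W\ \text{ in }L^p_{\rm loc}.
\]
Hence $u_jW_j=u_jW_j'+(\tau_ju_j)W_j''$ is bounded in $L^1_{\rm loc}$ and converges to $uW$ in the sense of distributions. The pair $(\nabla u,W)$ lies in $L^q_{\rm loc}\times L^p_{\rm loc}$ if $t>0$, and in $L^2_{\rm loc}\times L^2_{\rm loc}$ if $t=0$.

\emph{Step 3: the limit equation.} Let $0\le\zeta\in C_c^\infty(\R^d)$. We can write $\zeta\circ S_j-\zeta=\delta_jZ_j\cdot W_j$, where
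\[
Z_j(x):=\int_0^1\nabla\zeta(x+r\delta_jW_j(x))\dd r .
\]
For large $j$ the $Z_j$ are supported in a fixed ball, and $Z_j\to\nabla\zeta$ uniformly. Since $S_j$ preserves Lebesgue measure, $\int Z_j\cdot W_j=0$. In the limit, $\div W=0$.

Next we compute $I_j:=\delta_j^{-1}\int\zeta(\bar u_j-u_j)$ in two ways. Changing variables by $S_j$ and using the equality in \eqref{eq:dual}, we get
\[
I_j=\int(\zeta\circ S_j)L_j(W_j)+\int u_jZ_j\cdot W_j=\int\zeta L_j(W_j)-\int\zeta\,W\cdot\nabla u+o(1).
\]
In the last step we used $\int uW\cdot\nabla\zeta=-\int\zeta W\cdot\nabla u$.

On the other hand, let $w\in C_c^\infty(\R^d;\R^d)$. The inequality in \eqref{eq:dual} gives
\[
\bar u_j(y)\le u_j(y-\delta_jw(y))+\delta_jL_j(w(y)).
\]
After the change of variables $x=y-\delta_jw(y)$, this yields
\[
\limsup_jI_j\le\int u\div(\zeta w)+\int\zeta L(w)=\int\zeta\big(L(w)-w\cdot\nabla u\big).
\]
Let $w$ tend to $\nabla K(\nabla u)$, in $L^p_{\rm loc}$ if $t>0$ and in $L^2_{\rm loc}$ if $t=0$. The right-hand side tends to $-\int\zeta K(\nabla u)$. Therefore
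\[
\limsup_j\int\zeta L_j(W_j)\le\int\zeta\big(W\cdot\nabla u-K(\nabla u)\big)\le\int\zeta L(W)\le\liminf_j\int\zeta L_j(W_j).
\]
The last inequality follows from $L_j(W_j)\ge W_j\cdot\eta-K_j(\eta)$ for bounded vector fields $\eta$. Equality must hold throughout, so
\begin{equation}\label{eq:strong}
W=\nabla K(\nabla u),\qquad\int\zeta L_j(W_j)\to\int\zeta L(W).
\end{equation}

\emph{Step 4: the contradiction.} We have shown that $\div\nabla K(\nabla u)=0$, and the bound \eqref{eq:energy} passes to the limit.

If $t>0$, then $e\cdot x+tu$ solves \eqref{eq:lin} for $H_0$. By \eqref{eq:C1}, its gradient grows at most like $|x|^{p/q}=|x|^{p-1}$, so it is affine. If $t=0$, then $u$ solves an elliptic equation with constant coefficients, and its gradient grows at most like $|x|^{p/2}$. Since $p<2$, it is again affine.

In both cases $W$ is constant. From \eqref{eq:strong} and $W_j\rightharpoonup W$ we obtain
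\[
\int\zeta\big[L_j(W_j)-L_j(W)-\nabla L_j(W)\cdot(W_j-W)\big]\to0 .
\]
Let $a_j':=\nabla h_j(v_j+\delta_jW)$. By Legendre duality and \eqref{eq:bregman}, the bracket equals
\[
\frac{H_j(a_j')-H_j(\nabla\varphi_j)-\nabla H_j(\nabla\varphi_j)\cdot(a_j'-\nabla\varphi_j)}{s_j\delta_j}\ \ge\ c\,\frac{|F(\nabla\varphi_j)-F(a_j')|^2}{X_j(1)} .
\]
If $\zeta\ge1$ on $B_1$, the integral is thus at least $c|B_1|$, by the definition of $X_j(1)$. This is a contradiction.
\end{proof}

\section{Regularity near fixed points and the proof of the main theorem}\label{sec:reg}

We recall the results for non-degenerate costs from \cite[Theorems 1.3, 4.3 and 5.3]{DPF15}. A function $u$ is $c$-convex if it is a supremum of functions $-c(\cdot,y)+\mathrm{const}$. Its $c$-subdifferential is denoted by $\partial_cu$, and the map $T_u$ is defined by $\nabla u(x)=-\nabla_xc(x,T_u(x))$.

\begin{theorem}\label{thm:DPF}
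Let $\beta,\kappa\in(0,1)$.
\begin{enumerate}[(i)]
\item Let $\mathcal U,\mathcal V\subset\R^d$ be bounded open sets, and let $c$ have finite norm in $C^{2,\kappa}(\mathcal U\times\mathcal V)$. Assume that $\nabla_xc(x,\cdot)$ and $\nabla_yc(\cdot,y)$ are injective, and that $\det D^2_{xy}c\ne0$. Let $f,g$ be continuous probability densities on $\mathcal U,\mathcal V$, bounded away from zero and infinity. Then the optimal map is a $C^{0,\beta}_{\rm loc}$ homeomorphism between the complements of two relatively closed null sets. It is a $C^{1,\kappa}_{\rm loc}$ diffeomorphism there if $f,g\in C^{0,\kappa}_{\rm loc}$.
\item There are $\delta_0,C>0$ with the following property. Let $\mathcal C_1,\mathcal C_2$ be closed sets with $B_{1/3}\subset\mathcal C_i\subset B_3$, supporting densities $f$ and $g$. Let $u$ be $c$-convex, with $\partial_cu(\mathcal C_1)\subset B_3$ and $(T_u)_\sharp f=g$. If
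\[
\|f-\mathbf 1_{\mathcal C_1}\|_\infty+\|g-\mathbf 1_{\mathcal C_2}\|_\infty+\|c+x\cdot y\|_{C^{2,\kappa}(B_3\times B_3)}+\big\|u-\tfrac12|x|^2\big\|_{C^0(B_3)}\le\delta_0,
\]
then $\|u\|_{C^{1,\beta}(B_{1/10})}\le C$. If in addition the $C^{0,\kappa}(B_{1/3})$ seminorms of $f$ and $g$ are at most $\delta_0$, then $\|u\|_{C^{1,1}(B_{1/10})}\le C$.
\end{enumerate}
\end{theorem}

In \cite{DPF15}, the conclusions of (ii) are phrased as membership in $C^{1,\beta}$ and $C^{2,\kappa}$. The proofs there give the uniform bounds; see also \cite[Theorem 1.1]{OPR21} for H\"older data. We need these bounds only for the H\"older and Lipschitz estimates, and not for continuity.

The key consequence of rigidity is that every pair that moves sees a translation at its own scale.

\begin{lemma}\label{lem:flat}
Let $H$ be as in Theorem \ref{thm:rigid}. For every $\eta>0$ there is $\eps_0>0$ such that the following holds for every plan as in Theorem \ref{thm:eps}. If $(x_0,y_0)\in\Gamma$, $x_0\in B_{1/2}$ and $\ell:=|y_0-x_0|>0$, then
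\[
|(y-x)-(y_0-x_0)|\le\eta\ell
\]
for all $(x,y)\in\Gamma$ with $x\in B_\ell(x_0)$ or $y\in B_\ell(y_0)$.
\end{lemma}

\begin{proof}
Suppose that the statement fails for plans $\pi_j$ and pairs $(x_j,y_j)$, with $\eps_0=1/j$. Set
\[
r_j:=\sup\{r\in(0,\tfrac12]:\ m_j(x_j,r)>\eps_1r\}.
\]
Since $0<|y_j-x_j|\le m_j(x_j,r)\le1/j$, we have $0<r_j\le1/(j\eps_1)$. Translate $x_j$ to the origin, dilate by $1/r_j$, and multiply the measure by $r_j^{-d}$. The rescaled plans satisfy
\[
m_j(0,1)\ge\eps_1,\qquad m_j(0,R)\le\eps_1R\quad\text{for }1\le R\le\frac1{2r_j}.
\]
A subsequence converges vaguely to a measure $\pi_\infty$. The displacement bound prevents loss of mass, so both marginals of $\pi_\infty$ are Lebesgue measure. Each point of its support is a limit of points of the supports $\Gamma_j$. Hence $\pi_\infty$ is optimal, and $m_\infty(0,R)\le\eps_1R$ for $R\ge1$. By Theorem \ref{thm:rigid}, $\pi_\infty$ is the translation by some vector $v$.

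Let $(x,y)$ be any cluster point of a sequence of pairs in $\Gamma_j$. Monotonicity passes to the limit and gives
\[
h(y-x)+h(v)\le h(y-z)+h(z+v-x)\qquad\text{for all }z\in\R^d .
\]
Equality holds at $z=x$. Differentiating there gives $\nabla h(y-x)=\nabla h(v)$, so $y-x=v$.

Thus the displacement converges to $v$ uniformly over the pairs of $\Gamma_j$ that have one end in a given bounded set. Since $m_j(0,1)\ge\eps_1$, we have $v\ne0$. The conclusion of the lemma therefore holds for large $j$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eps}]
Decreasing $\kappa$ if necessary, we assume that $h$ is $C^{2,\kappa}_{\rm loc}$ away from the origin. We choose small constants $\delta$, $\eta$ and $\eps_0$, in this order.

Let $(x_0,y_0)$ and $\ell$ be as in Lemma \ref{lem:flat}. Put $v:=(y_0-x_0)/\ell$ and $P:=\delta\,D^2h(v)^{-1/2}$, and introduce the coordinates
\[
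x=x_0+\ell PX,\qquad y=y_0+\ell PY .
\]
Up to a positive factor and terms that depend on one variable only, the cost becomes
\[
c(X,Y)=\delta^{-2}\big[h(v+PY-PX)-h(v-PX)-h(v+PY)+h(v)\big].
\]
We have $\|c+X\cdot Y\|_{C^{2,\kappa}(B_4\times B_4)}\le C\delta^\kappa$, uniformly in the unit vector $v$. By Lemma \ref{lem:flat}, partners satisfy $|Y-X|\le C\eta/\delta$ whenever one of them lies in $B_3$.

The potentials become functions $u,\bar u$ vanishing at $0$, with $u(X)+\bar u(Y)\ge-c(X,Y)$ and equality for partners. Their gradients are uniformly close to the identity a.e.\ in $B_3$, so both functions are uniformly close to $\frac12|\cdot|^2$. Replace $u$ by the $c$-convex function
\[
\sup_{Y\in B_3}\big[-c(\cdot,Y)-\bar u(Y)\big].
\]
It is unchanged on $B_2$, it is still close to $\frac12|X|^2$ on $B_3$, and $\partial_cu(\overline B_1)\subset B_2$.

Let $\mathcal C_1:=\overline B_1$, and let $\mathcal C_2$ be the set of partners of its points. Then $\mathcal C_2$ is closed and $B_{1/3}\subset\mathcal C_2\subset B_2$. Almost every $Y$ has a single partner. Hence $T_u$ transports the first density restricted to $\mathcal C_1$ onto the second density restricted to $\mathcal C_2$.

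Theorem \ref{thm:DPF}(ii) now applies. Since $\nabla u(0)=0$ and $\nabla_Xc(X,0)=0$, it gives $|Y|\le C|X|^\beta$ for all partners with $X\in B_{1/10}$. In the original variables, there is a uniform $\theta>0$ such that
\begin{equation}\label{eq:small}
|y-y_0|\le C\ell^{1-\beta}|x-x_0|^\beta\qquad\text{if }(x,y)\in\Gamma\text{ and }|x-x_0|<\theta\ell .
\end{equation}
If $[\rho_i]_{C^{0,\kappa}}\le1$, the seminorms in the new coordinates are at most $C(\delta\ell)^\kappa$, and \eqref{eq:small} holds with $\beta=1$.

Now take any two pairs $(x_0,y_0),(x,y)\in\Gamma$ with $x_0,x\in B_{1/2}$. Label them so that $\ell:=|y_0-x_0|\ge|y-x|$. If $|x-x_0|<\theta\ell$, then \eqref{eq:small} applies. Otherwise, including when $\ell=0$,
\[
|y-y_0|\le|x-x_0|+2\ell\le(1+2/\theta)|x-x_0| .
\]
This proves that $\Gamma$ is a graph over $B_{1/2}$, together with both estimates.
\end{proof}

\begin{remark}
In general the Lipschitz conclusion cannot be improved to differentiability. Let $d\ge3$, let $\Pi:\R^d\to\R^2$ be linear and onto, and let $V(z)$ minimise $h$ on $\Pi^{-1}(z)$. The map $x\mapsto x+\eps V(\Pi x)$ has constant Jacobian $(1+\eps)^2$. It is optimal, because it projects to a dilation, which is optimal for the quotient cost $h\circ V$. The map $V$ is $1$-homogeneous, and by Kakutani's characterisation of ellipsoids it is nonlinear for some $\Pi$ unless the norm is Euclidean.
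\end{remark}

It remains to see that Theorem \ref{thm:eps} applies near almost every fixed point.

\begin{lemma}\label{lem:density}
Let $\pi$ be an optimal plan and let $\mathcal Z:=\{z:(z,z)\in\Gamma\}$. If $x_0$ is a Lebesgue density point of $\mathcal Z$, then $m(x_0,r)=o(r)$ as $r\to0$.
\end{lemma}

\begin{proof}
Fix $\eps>0$, and choose $\theta\in(0,1)$ with $2(1+\theta)^p<2^p$. Suppose that $(x,y)\in\Gamma$, $x\in B_r(x_0)$ and $\|y-x\|=\Lambda\eps r$ with $\Lambda\ge2$. Let $z_0$ be the point of the segment $[x,y]$ with $\|z_0-x\|=\eps r$. If $r$ is small enough, independently of the pair, there is $z\in\mathcal Z$ with $\|z-z_0\|\le\theta\eps r$. Monotonicity gives $\|y-x\|^p\le\|y-z\|^p+\|z-x\|^p$, and hence
\[
\Lambda^p-(\Lambda-1+\theta)^p\le(1+\theta)^p .
\]
The left-hand side increases with $\Lambda$, so $2^p\le2(1+\theta)^p$, a contradiction. The case $y\in B_r(x_0)$ is symmetric.
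\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Theorem \ref{thm:eps} applies in each of the three cases. In (b) and (c) this follows from Theorem \ref{thm:liouville}. In (a) it follows from Theorem \ref{thm:Cp}, because $H/T\to|N(0)^\top\xi|^q/q$ in $C^2(\overline B_1)$ as $T\to0$, and multiplying $H$ by a constant does not change the optimal plans.

Let $\pi$ be the optimal plan, $\Gamma$ its compact support, and $\rho_0,\rho_1$ the densities. Call $(x,y)\in\Gamma$ \emph{regular} if it has an open neighbourhood $\mathcal U\times\mathcal V\subset\Omega_0\times\Omega_1$ such that
\[
\Gamma\cap(\mathcal U\times\R^d)=\Gamma\cap(\R^d\times\mathcal V)
\]
is the graph of a homeomorphism of $\mathcal U$ onto $\mathcal V$ with the claimed regularity. It suffices to show that $\pi$-a.e.\ pair is regular. The unions of the sets $\mathcal U$ and $\mathcal V$ are then open and of full measure, and we let $\Sigma_0,\Sigma_1$ be their complements.

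For $\pi$-a.e.\ $(x,y)$, we have $(x,y)\in\Omega_0\times\Omega_1$, and each of the two points is the only partner of the other. Consider first such a pair with $x\ne y$. Let $\mathcal U$ be a small ball about $x$, and let $\mathcal V$ be the set of points of $\Omega_1$ all of whose partners lie in $\mathcal U$. Since $\Gamma$ is compact, $\mathcal V$ is open, contains $y$, and lies in a small ball about $y$. By a.e.\ uniqueness of partners, $S$ transports $\rho_0\mathbf 1_{\mathcal U}$ optimally onto $\rho_1\mathbf 1_{\mathcal V}$. The two sets are at positive distance, so Theorem \ref{thm:DPF}(i) applies to $S$ and to $S^{-1}$. A countable covering shows that $\pi$-a.e.\ pair off the diagonal is regular.

The restriction of $\pi$ to the diagonal has marginals $\rho_0\mathbf 1_{\mathcal Z}$ and $\rho_1\mathbf 1_{\mathcal Z}$, and these coincide. So for $\pi$-a.e.\ pair $(x_0,x_0)$, the point $x_0\in\Omega_0\cap\Omega_1$ is a density point of $\mathcal Z$ with $\rho_0(x_0)=\rho_1(x_0)>0$. Dilate a small ball $B_r(x_0)$ to $B_1$ and divide the densities by $\rho_0(x_0)$. By continuity and Lemma \ref{lem:density}, the hypotheses of Theorem \ref{thm:eps} hold for $\pi$. Since $h$ is even, they also hold for the reversed plan. Thus $S$ and $S^{-1}$ are single-valued on $B:=B_{r/2}(x_0)$ and have the claimed regularity there. The pair $(x_0,x_0)$ is regular, with $\mathcal U=\{x\in B:S(x)\in B\}$ and $\mathcal V=\{y\in B:S^{-1}(y)\in B\}$.
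\end{proof}

\appendix

\section{The dynamic problem}\label{app}

\begin{proof}[Proof of Corollary \ref{cor:dynamic}]
We work with $\Phi(t,0)\gamma(t)$, whose velocity is $\wt N\alpha$. For a displacement $v$, let $\xi=\nabla h(v)$. The control
\[
\alpha_v(t):=|\wt N(t)^\top\xi|^{q-2}\wt N(t)^\top\xi
\]
produces the displacement $\nabla H(\xi)=v$ with energy $qH(\xi)=p\,h(v)$, so it is optimal. As a function of $v$ it is $1$-homogeneous and $C^1$ away from the origin. It is therefore Lipschitz, uniformly in $t$.

Write $H=H_t^-+H_t^+$ by splitting the integral \eqref{eq:H} at $t\in(0,T)$. Since $J=[0,T]$, both parts are admissible, with constants locally uniform in $t$. Let $h_t^\pm$ be their Legendre transforms. A particle travelling from $x$ to $y=x+v$ is at $z=x+\nabla H_t^-(\xi)$ at time $t$. We have
\[
\nabla h_t^-(z-x)=\nabla h_t^+(y-z)=\xi,\qquad|z-x|\simeq|y-z|\simeq|v| .
\]

We next use Mather's shortening argument; see \cite[Chapter 8]{Vil09}. Let $(x,y),(x',y')\in\Gamma$ and $r>|z-z'|$, and let $|w-z|=r$. By monotonicity, the two original paths cost no more than the paths $x\to w\to y'$ and $x'\to z\to y$. Expanding $h_t^\pm$ about the original paths gives
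\[
0\le(\xi-\xi')\cdot(w-z)+C(a+r)^{p-2}r^2,\qquad a:=\min\{|v|,|v'|\}.
\]
Optimising over $w$, we get
\[
(a+|v-v'|)^{p-2}|v-v'|\simeq|\xi-\xi'|\le C(a+r)^{p-2}r .
\]
Multiplying $r$ by $\Lambda\ge1$ multiplies $(a+r)^{p-2}r$ by at least $\Lambda^{p-1}$. Hence $|v-v'|\le Cr$. Since $z-x$ is a Lipschitz function of $v$, we conclude that
\begin{equation}\label{eq:mather}
|x-x'|+|v-v'|\le C|z-z'| .
\end{equation}

Let $S_t(x)$ be the position at time $t$ of the particle travelling from $x$ to $S(x)$. By Theorem \ref{thm:main} and \eqref{eq:mather}, the map $(t,x)\mapsto(t,S_t(x))$ is continuous and injective on $(0,T)\times(\Omega_0\setminus\Sigma_0)$. By invariance of domain, it is a homeomorphism onto an open set $\mathcal O$. Define
\[
\rho_t:=(S_t)_\sharp\mu,\qquad u(t,S_t(x)):=\alpha_{S(x)-x}(t),
\]
and set $u=0$ outside $\mathcal O$. Then $u$ is continuous on $\mathcal O$, and it is locally Lipschitz in space by \eqref{eq:mather}.

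The pair $(\rho,u)$ solves the continuity equation, and its energy equals the static optimal cost. That cost bounds the energy of every competitor from below, by the superposition argument in \cite[\S4]{EJM25}. So $(\rho,u)$ is a minimiser. For locally H\"older densities, $S_t$ is locally bi-Lipschitz, locally uniformly in $t$. The bounds on $\rho$ then follow from the area formula.
\end{proof}

\begin{thebibliography}{CGN14}

\bibitem[AIM09]{AIM09} K.~Astala, T.~Iwaniec, and G.~Martin. \emph{Elliptic partial differential equations and quasiconformal mappings in the plane}. Princeton University Press, 2009.

\bibitem[Aro89]{Aro89} G.~Aronsson. Representation of a $p$-harmonic function near a critical point in the plane. \emph{Manuscripta Math.}, 66:73--95, 1989.

\bibitem[CGN14]{CGN14} L.~Caffarelli, M.d.M.~Gonz\'alez, and T.~Nguyen. A perturbation argument for a Monge--Amp\`ere type equation arising in optimal transportation. \emph{Arch. Ration. Mech. Anal.}, 212:359--414, 2014.

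\bibitem[CGP17]{CGP17} Y.~Chen, T.T.~Georgiou, and M.~Pavon. Optimal transport over a linear dynamical system. \emph{IEEE Trans. Automat. Control}, 62:2137--2152, 2017.

\bibitem[CL55]{CL55} E.A.~Coddington and N.~Levinson. \emph{Theory of ordinary differential equations}. McGraw-Hill, 1955.

\bibitem[Cp26a]{Cp26a} Proof of the $C^{p'}$-regularity conjecture. \emph{arXiv:2612.21067}, 2026.

\bibitem[Cp26b]{Cp26b} The $C^{p'}$-regularity conjecture and the strict H\"older exponent gap. \emph{arXiv:2612.14421}, 2026.

\bibitem[DE08]{DE08} L.~Diening and F.~Ettwein. Fractional estimates for non-differentiable elliptic systems with general growth. \emph{Forum Math.}, 20:523--556, 2008.

\bibitem[DPF15]{DPF15} G.~De~Philippis and A.~Figalli. Partial regularity for optimal transport maps. \emph{Publ. Math. Inst. Hautes \'Etudes Sci.}, 121:81--112, 2015.

\bibitem[EJM25]{EJM25} A.~Einav, Y.~Jiang, and A.R.~M\'esz\'aros. On the equivalence between static and dynamic optimal transport governed by linear control systems. arXiv preprint, 2025.

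\bibitem[GK24]{GK24} M.~Goldman and L.~Koch. Partial regularity for optimal transport with $p$-cost away from fixed points. \emph{arXiv:2407.08846}, 2024.

\bibitem[GKT26]{GKT26} M.~Goldman, L.~Koch, and D.~Trevisan. Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. \emph{arXiv:2611.25660}, 2026.

\bibitem[GM96]{GM96} W.~Gangbo and R.J.~McCann. The geometry of optimal transportation. \emph{Acta Math.}, 177:113--161, 1996.

\bibitem[GO20]{GO20} M.~Goldman and F.~Otto. A variational proof of partial regularity for optimal transportation maps. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.}, 53:1209--1233, 2020.

\bibitem[HPR11]{HPR11} A.~Hindawi, J.-B.~Pomet, and L.~Rifford. Mass transportation with LQ cost functions. \emph{Acta Appl. Math.}, 113:215--229, 2011.

\bibitem[IM89]{IM89} T.~Iwaniec and J.J.~Manfredi. Regularity of $p$-harmonic functions on the plane. \emph{Rev. Mat. Iberoam.}, 5:1--19, 1989.

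\bibitem[Koc24]{Koc24} L.~Koch. Geometric linearisation for optimal transport with strongly $p$-convex cost. \emph{Calc. Var. Partial Differential Equations}, 63:Paper No.~87, 2024.

\bibitem[Lie91]{Lie91} G.M.~Lieberman. The natural generalization of the natural conditions of Ladyzhenskaya and Ural'tseva for elliptic equations. \emph{Comm. Partial Differential Equations}, 16:311--361, 1991.

\bibitem[LL26]{LL26} S.-C.~Lee and T.~Lee. The $C^{p'}$-regularity conjecture near $p=2$. \emph{arXiv:2609.09966}, 2026.

\bibitem[Loe09]{Loe09} G.~Loeper. On the regularity of solutions of optimal transportation problems. \emph{Acta Math.}, 202:241--283, 2009.

\bibitem[Mil24]{Mil24} E.~Milman. A sharp centro-affine isospectral inequality of Szeg\H{o}--Weinberger type and the $L^p$-Minkowski problem. \emph{J. Differential Geom.}, 127, 2024.

\bibitem[OPR21]{OPR21} F.~Otto, M.~Prod'homme, and T.~Ried. Variational approach to regularity of optimal transport maps: general cost functions. \emph{Ann. PDE}, 7:Paper No.~17, 2021.

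\bibitem[RS26]{RS26} L.~Rizzi and A.J.A.~Schiavoni Piazza. Linear quadratic optimal transport and interpolation inequalities. \emph{arXiv:2605.23608}, 2026.

\bibitem[Vil09]{Vil09} C.~Villani. \emph{Optimal transport: old and new}. Springer, 2009.

\end{thebibliography}

\end{document}
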